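# Limits of LL1-based hyperspectral super-resolution under spectral variability: metameric materials and sharp noise bounds for generic abundances

Claude

*Autonomous unpublished manuscript*

***Abstract*—Prévost et al. showed that a coupled LL1 model recovers a super-resolution image for almost every spectral variability. We determine how far "almost every" can be improved. Consider $R$ materials with linearly independent endmembers and generic positive $I\times J$ abundance maps of rank $L$, where $RL\le\min(I,J)$, and an $I_H\times J_H$ hyperspectral image with enough pixels. With nonzero multispectral signatures, recovery fails exactly when the variability makes more than $m$ of them proportional. Here $m=\lfloor\max(I_H,J_H)/L\rfloor$ if $L<\min(I_H,J_H)$, and $m=1$ otherwise. At a small noise level $\sigma$, the best possible error has order $\min(1,\sigma/\gamma)$, where $\gamma$ is the smallest diameter of $m+1$ normalized signatures. This holds uniformly over all variabilities that keep brightness in a fixed range, and global non-negative least squares attains it. Methods that take the abundances from the multispectral image alone cannot attain it when $m\ge2$. For $m=1$, we also find the conditioning with collinear endmembers. Finally, if the hyperspectral image can be unmixed and the distinct signatures are in general position, the noiseless threshold extends to $RL$ of order $K_M\min(I,J)$, for $K_M$ multispectral bands.**

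***Index Terms*—Hyperspectral super-resolution, spectral variability, block-term decomposition, metamerism, lower bounds.**

## I. Introduction

### A. Background

Hyperspectral super-resolution estimates a super-resolution image (SRI) from a spatially coarse hyperspectral image (HSI) and a spectrally coarse multispectral image (MSI). Recovery guarantees exist for canonical polyadic (CP) [2], Tucker [3] and LL1 [4], [5] models. Later work allows image-specific components [6], [7], endmembers that vary within the scene [8], and unregistered images [9].

Prévost, Borsoi, Usevich, Brie, Bermudez and Richard [1] let the spectra of an LL1 model change between the two acquisitions. Their Theorem III.1 gives noiseless recovery with probability one over all factors, including the changed spectra, if $I_HJ_H\ge LR$, $IJ\ge L^2R$ and
$$\min(\lfloor I/L\rfloor,R)+\min(\lfloor J/L\rfloor,R)+\min(K_M,R)\ge 2R+2. \tag{1}$$
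The proof first decomposes the MSI on its own. The uniqueness results of Domanov and De Lathauwer [11] relax (1) in this step.

However, the variability may make two materials *metameric*, meaning that their multispectral signatures become proportional. The decomposition of the MSI is then not unique, so no single-tensor theorem can complete this proof. The deterministic Tucker conditions of [3] tolerate metamerism when $RL\le\min(I_H,J_H)$, but do not locate the LL1 threshold.

Regarding noise, Cramér–Rao bounds for coupled models are developed in [12]. They are local bounds for unbiased estimators. For a single CP decomposition with $K_M$ slices, two proportional spectral columns give an ill-posed set of codimension $K_M-1$ [13]. Reducing the tensor to a pencil is known to be unstable [14]. To our knowledge, the exceptional variabilities of the coupled LL1 problem, and the error attainable near them, have not been determined.

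We determine both for generic positive abundances, independent endmembers, $RL\le\min(I,J)$ and the pixel condition (4) below. The coupling resolves exactly $m$ mutually metameric materials. As a consequence, when a random variability can bring $m+1$ signatures together, the optimal failure probability has order $\sigma^{m(K_M-1)}$ under a density condition. The exponent is at most $K_M-1$ for methods that follow the proof in [1], and at most $1$ for a two-band pencil method.

Section II states the model, and Section III proves the matching bounds. Section IV draws consequences for algorithms and for bounded or random variability. Section V treats $RL>\min(I,J)$ without noise. Section VI evaluates the thresholds for the formats used in [1].

### B. Definitions and notations

We write $\otimes$ for the outer product, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\dagger$ for the pseudoinverse, and $s_j$ for the $j$-th largest singular value. Inequalities between arrays are entry-wise. A vector $p\in\mathbb R^{RL}$ has blocks $p_r\in\mathbb R^L$, and a matrix $G\in\mathbb R^{RL\times RL}$ has $L\times L$ blocks $G_{rs}$.

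### C. Block-term decomposition with ranks $(L,L,1)$

An LL1 decomposition is a sum $\sum_{r=1}^R H_r\otimes c_r$ with $\operatorname{rank}H_r\le L$. It is *unique* if its terms are determined up to order.

**Theorem I.1** ([11, Theorem 2.16]). *Let $L<\min(n_1,n_2)$, $R\le(n_1-L)(n_2-L)$ and $R\le K$. Then an LL1 decomposition of an $n_1\times n_2\times K$ tensor with generic factors is unique.*

We need a form that does not involve the spectra.

**Lemma I.2.** *Let $L<\min(n_1,n_2)$ and $R\le(n_1-L)(n_2-L)$. Generic $n_1\times n_2$ matrices $H_1,\dots,H_R$ of rank $L$ span an $R$-dimensional space $\mathscr H$ such that:*

*(a) every matrix of rank at most $L$ in $\mathscr H$ is a multiple of some $H_r$;*

*(b) the tangent space at $H_r$ to the rank-$L$ matrices meets $\mathscr H$ only in $\mathbb RH_r$.*

*Proof.* Rank-$L$ matrices span $\mathbb R^{n_1\times n_2}$. Hence $j$ generic ones are independent modulo any given subspace of codimension at least $j$. This gives the dimension. It also gives (b), since the tangent space has codimension $(n_1-L)(n_2-L)$. A matrix violating (a) could be exchanged into the basis $(H_r)$. This would produce a second decomposition for all independent $c_1,\dots,c_R$, contradicting Theorem I.1. □

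## II. Model

### A. Degradation model

A parameter is a list $\theta=(S_r,c_r,d_r)_{r=1}^R$, with $S_r\in\mathbb R^{I\times J}$, $c_r\in\mathbb R^K$ and $d_r\in\mathbb R^{K_M}$. It is *admissible* if all its entries are non-negative and $\operatorname{rank}S_r\le L$. This is the feasible set of [1, (17)–(18)]. The SRI and the noiseless data $\mathcal Y=(\mathcal Y_H,\mathcal Y_M)$ are
$$\mathcal Z=\sum_r S_r\otimes c_r,\qquad \mathcal Y_H=\sum_r H_r\otimes c_r,\qquad \mathcal Y_M=\sum_r S_r\otimes d_r, \tag{2}$$
where $H_r=P_1S_rP_2^{\mathsf T}$. Primes denote the quantities of a second parameter $\theta'$. *Rescaling* a term multiplies $S_r$ by a positive number and divides $c_r$ and $d_r$ by it.

The matrices $P_1\in\mathbb R^{I_H\times I}$ and $P_2\in\mathbb R^{J_H\times J}$ are non-negative, have full row rank, and have no zero column. Thus a non-negative array and its spatial degradation have comparable norms. We assume $R,K_M\ge2$, $L<\min(I,J)$, $I_H<I$ and $J_H<J$. Exchanging the spatial modes if necessary, **we take $I_H\ge J_H$**.

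The true maps are $S_r=A_rB_r^{\mathsf T}$, with $A=[A_1,\dots,A_R]$ and $B=[B_1,\dots,B_R]$. They are always *generic*: every $S_r$ is positive, and $(A,B)$ avoids a Lebesgue-null set. Except in Section V, this set does not depend on the spectra. Competing parameters $\theta'$ are only required to be admissible.

### B. Modeling spectral variability

In [1], $d_r=P_3(c_r+\psi_r)$, where $P_3\ge0$ is the spectral response and $\psi_r$ is the variability. We therefore treat $D=[d_1,\dots,d_R]$ as unrelated to $C=[c_1,\dots,c_R]$. Define the brightness, chromaticity and normalized endmember of material $r$ by
$$t_r=\mathbb 1^{\mathsf T}d_r,\qquad x_r=d_r/t_r,\qquad u_r=c_r/t_r,$$
and let $\Delta=\operatorname{diag}(t_1I_L,\dots,t_RI_L)$.

Fix $\beta>1$. The true $C$ has entries in $[1/\beta,\beta]$, and the true $D$ ranges over
$$\mathscr D=\{D\ge0:\ 1/\beta\le t_r\le\beta\text{ for all }r\}.$$
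Every positive $C$, and every non-negative $D$ without zero columns, qualifies for some $\beta$. Set
$$m=\begin{cases}\lfloor I_H/L\rfloor,&L<J_H,\\ 1,&L\ge J_H,\end{cases}\qquad \gamma_j(D)=\min_{|\Gamma|=j+1}\ \max_{r,s\in\Gamma}\|x_r-x_s\|, \tag{3}$$
with $\gamma_j=1$ for $j\ge R$. Thus $\gamma_j=0$ exactly when some $j+1$ materials are mutually metameric.

### C. Measuring the indeterminacy

We use the modulus of continuity from optimal recovery [15]:
$$\omega(\theta,\sigma)=\sup\{\|\mathcal Z'-\mathcal Z\|:\ \theta'\text{ admissible},\ \|\mathcal Y'-\mathcal Y\|\le\sigma\}.$$
The SRI is *recoverable* if $\omega(\theta,0)=0$.

Suppose that the noise has norm at most $\sigma$. A global least-squares fit over the admissible parameters then has error at most $\omega(\theta,2\sigma)$. Conversely, any $\theta'$ in the supremum can produce the same noisy data as $\theta$. Every estimator errs by at least $\|\mathcal Z'-\mathcal Z\|/2$ at one of the two. In this sense, $\omega$ measures the best possible error.

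Constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the dimensions, $P_1$, $P_2$, $\beta$, $A$ and $B$. They may depend on $C$ only where $\operatorname{rank}C=R$ is assumed. **They never depend on $D$, $\sigma$ or $\theta'$.** The same applies to the small positive constants $\sigma_0$, $\varepsilon_0$ and $\kappa$.

## III. Recoverability analysis

Our dimension conditions are
$$RL\le\min(I,J),\qquad R\le\begin{cases}I_HJ_H,&m=1,\\ (I_H-L)(J_H-L),&m\ge2.\end{cases} \tag{4}$$
The first is (1) for $K_M=2$, and it underlies the eigenvalue initialization of [1]. For a square HSI and $L\ge4$, the second follows from the hypothesis $I_HJ_H\ge LR$ of [1].

**Theorem III.1.** *Assume (4), generic maps and $\operatorname{rank}C=R$. For every $D\in\mathscr D$ and $0\le\sigma\le\sigma_0$,*
$$\omega(\theta,\sigma)\asymp\min\left(1,\frac{\sigma}{\gamma_m(D)}\right),$$
*where the minimum is $1$ if $\gamma_m(D)=0$. In particular, the SRI is recoverable if and only if no $m+1$ columns of $D$ are proportional. The lower bound holds even if $D$ is known.*

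When $m=1$, the endmembers need not be independent. For $\gamma_1(D)>0$, define
$$\Lambda(\theta)=\max_{r\ne s}\frac{\|u_r-u_s\|}{\|x_r-x_s\|}.$$

**Theorem III.2.** *Assume (4), generic maps and $m=1$. Let $C$ have any rank, and let $D\in\mathscr D$ satisfy $\gamma_1(D)>0$. For all sufficiently small $\sigma$,*
$$\omega(\theta,\sigma)\asymp(1+\Lambda(\theta))\,\sigma.$$
*The range of $\sigma$ may depend on $C$ and $D$, but the constants do not.*

We first construct the ambiguities, and then show that nothing worse occurs.

### A. Construction of ambiguous scenes

The following lemma does not require (4).

**Lemma III.3.** *Let $\Gamma$ be a set of $m+1$ materials and $0<\varepsilon\le\varepsilon_0$. There is an admissible $\theta'$ with $D'=D$, $\mathcal Y_H'=\mathcal Y_H$, and*
$$\|\mathcal Y_M'-\mathcal Y_M\|\lesssim\varepsilon\max_{r,s\in\Gamma}\|x_r-x_s\|,\qquad \|\mathcal Z'-\mathcal Z\|\gtrsim\varepsilon\,s_R(C).$$
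*If $m=1$ and $\Gamma=\{r,s\}$, then also $\|\mathcal Z'-\mathcal Z\|\gtrsim\varepsilon\|u_r-u_s\|$.*

*Proof.* All perturbations below are $O(\varepsilon)$, so they preserve positivity.

*Case $L<J_H$.* The blocks $A_r$, $r\in\Gamma$, span a space of dimension $\min(I,(m+1)L)>I_H$. Also $(m+1)L>J_H$. We can therefore fix $p,q\in\mathbb R^{RL}$, supported on the blocks of $\Gamma$, with
$$P_1Ap=0,\qquad Ap\ne0,\qquad P_2Bq=0,\qquad q\ne0.$$
Keep $C$, and set
$$A'=A+\varepsilon Apq^{\mathsf T}\Delta^{-1},\qquad B'=B-\frac{\varepsilon\,Bqp^{\mathsf T}\Delta^{-1}}{1+\varepsilon q^{\mathsf T}\Delta^{-1}p}.$$
Only the blocks in $\Gamma$ change. Since $P_1A'=P_1A$ and $P_2B'=P_2B$, the HSI is unchanged.

Expanding the product gives $A'\Delta B'^{\mathsf T}=A\Delta B^{\mathsf T}$, that is, $\sum_{r\in\Gamma}t_r(S_r'-S_r)=0$. For any $s\in\Gamma$, it follows that
$$\mathcal Y_M'-\mathcal Y_M=\sum_{r\in\Gamma}t_r(S_r'-S_r)\otimes(x_r-x_s).$$
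This proves the first bound. Next,
$$(S_r'-S_r)P_2^{\mathsf T}=(\varepsilon/t_r)\,Ap\,(P_2B_rq_r)^{\mathsf T}.$$
The matrix $P_2B_r$ is injective, so $\|S_r'-S_r\|\gtrsim\varepsilon$ whenever $q_r\ne0$. This proves the second bound. If $\Gamma=\{r,s\}$, the third follows from $\mathcal Z'-\mathcal Z=t_r(S_r'-S_r)\otimes(u_r-u_s)$.

*Case $L\ge J_H$.* Write $\Gamma=\{1,2\}$. Since $P_2B_1$ is surjective, there is an $X$ with $P_2B_1X^{\mathsf T}=P_2B_2$. The matrix $E=A_2XB_1^{\mathsf T}$ satisfies $P_1EP_2^{\mathsf T}=H_2$. It differs from $S_2$ because $B_1$ and $B_2$ have different ranges. Set
$$S_1'=S_1+\frac{\varepsilon}{t_1}E,\qquad S_2'=S_2-\frac{\varepsilon}{t_2}E,\qquad c_2'=\frac{c_2-\varepsilon u_1}{1-\varepsilon/t_2},$$
and keep everything else. The new maps have the right factor $B_1^{\mathsf T}$ and the left factor $A_2$, respectively, so their ranks are at most $L$. Substitution gives $\mathcal Y_H'=\mathcal Y_H$ and
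$$\mathcal Y_M'-\mathcal Y_M=\varepsilon E\otimes(x_1-x_2),\qquad \mathcal Z'-\mathcal Z=\frac{\varepsilon\,(E-S_2)\otimes(u_1-u_2)}{1-\varepsilon/t_2}.$$
Finally, $\|u_1-u_2\|\gtrsim s_R(C)$. □

### B. Information carried by each image

**Lemma III.4.** *Let $L<J_H$, $R\le(I_H-L)(J_H-L)$ and $\operatorname{rank}C=R$. Let $\theta'$ be admissible with $\|\mathcal Y'-\mathcal Y\|\le\sigma\le\sigma_0$. After reordering and rescaling, $S_r'=A_r'B_r'^{\mathsf T}$ with bounded $A',B'$, and*
$$C'=C+O(\sigma),\qquad D'=D+O(\sigma),\qquad P_1A'=P_1A+O(\sigma).$$

*Proof.* The terms $H_r'\otimes c_r'$ are non-negative and sum to $\mathcal Y_H'$, so they are bounded. Any limit of them as $\sigma\to0$ is an $R$-term LL1 decomposition of $\mathcal Y_H$. Its matrices form a basis of $\mathscr H$, because $C$ has rank $R$. By Lemma I.2(a), it consists of the true terms. For small $\sigma_0$, the terms of $\theta'$ therefore lie, after reordering, in any prescribed neighborhood of the true terms.

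Near each true term, the LL1 terms form a smooth manifold. We check that the sum map on the product of these manifolds has injective differential. Suppose that
$$\sum_r(\dot H_r\otimes c_r+H_r\otimes\dot c_r)=0.$$
Independence of the $c_r$ gives $\dot H_r\in\mathscr H$, so $\dot H_r=\alpha_rH_r$ by Lemma I.2(b). Then $\dot c_r=-\alpha_rc_r$, and the variation of every term vanishes.

The sum map is thus locally bi-Lipschitz, and $H_r'\otimes c_r'=H_r\otimes c_r+O(\sigma)$. Rescale so that $\mathbb 1^{\mathsf T}c_r'=\mathbb 1^{\mathsf T}c_r$. Then $H_r'=H_r+O(\sigma)$ and $c_r'=c_r+O(\sigma)$. None of this involves $D$.

Degrading the MSI spatially gives $\sum_rH_r'\otimes d_r'=\sum_rH_r\otimes d_r+O(\sigma)$. Since the $H_r$ are independent, $D'=D+O(\sigma)$.

Finally, $S_r'\ge0$ is bounded because $H_r'$ is. Put $A_r'=S_r'P_2^{\mathsf T}((P_2B_r)^{\mathsf T})^\dagger$. Then $P_1A_r'=P_1A_r+O(\sigma)$ has rank $L$, so $A_r'$ spans the range of $S_r'$. Take $B_r'^{\mathsf T}=(P_1A_r')^\dagger P_1S_r'$. □

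The next lemma is a commutator estimate of the kind used in eigenspace perturbation theory [16].

**Lemma III.5.** *Let $RL\le\min(I,J)$ and $\sigma\le\sigma_0$. Suppose that $A',B'$ are bounded, the $x_r'$ are non-negative with unit sum, and*
$$\sum_rt_rA_r'B_r'^{\mathsf T}\otimes x_r'=\mathcal Y_M+O(\sigma).$$
*Then there is a bounded $G$ such that $s_{RL}(A'),s_{RL}(B'),s_{RL}(G)\gtrsim1$ and*
$$A'=AG+O(\sigma),\qquad G\Delta B'^{\mathsf T}=\Delta B^{\mathsf T}+O(\sigma), \tag{5}$$
$$\|G_{rs}\|\,\|x_r-x_s'\|\lesssim\sigma\quad\text{for all }r,s. \tag{6}$$

*Proof.* Let $X_k=\operatorname{diag}(x_{1,k}I_L,\dots,x_{R,k}I_L)$, and define $X_k'$ likewise. Band $k$ and the sum of all bands give
$$A'X_k'\Delta B'^{\mathsf T}=AX_k\Delta B^{\mathsf T}+O(\sigma),\qquad A'\Delta B'^{\mathsf T}=A\Delta B^{\mathsf T}+O(\sigma).$$
Since $A$ and $B$ have full column rank, the second relation gives $s_{RL}(A'),s_{RL}(B')\gtrsim1$.

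Put $G=\Delta B^{\mathsf T}(\Delta B'^{\mathsf T})^\dagger$. Multiplying both relations by $(\Delta B'^{\mathsf T})^\dagger$ yields
$$A'X_k'=AX_kG+O(\sigma),\qquad A'=AG+O(\sigma).$$
In particular $s_{RL}(G)\gtrsim1$. Substituting for $A'$ and applying $A^\dagger$ gives the rest of (5), and $GX_k'-X_kG=O(\sigma)$. Block $(r,s)$ of the last matrix is $(x_{s,k}'-x_{r,k})G_{rs}$. □

When $m=1$, the HSI need not have a unique decomposition. The following estimate replaces Lemma III.4.

**Lemma III.6.** *Let $RL\le\min(I,J)$, $R\le I_HJ_H$, $\gamma_1>0$ and $\sigma\le\kappa\gamma_1$. Let $C$ have any rank. Every admissible $\theta'$ with $\|\mathcal Y'-\mathcal Y\|\le\sigma$ satisfies*
$$\|\mathcal Z'-\mathcal Z\|\lesssim(1+\Lambda(\theta'))\,\sigma,\qquad \Lambda(\theta')\lesssim1/\gamma_1.$$
*For fixed $\theta$, we have $\Lambda(\theta')\to\Lambda(\theta)$ as $\sigma\to0$, uniformly in $\theta'$.*

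*Proof.* The matrix $\sum_rt_r'S_r'=A\Delta B^{\mathsf T}+O(\sigma)$ has rank $RL$, so all $t_r'$ are positive. Rescale to $t_r'=t_r$. By non-negativity the $S_r'$ are bounded, and their singular value decompositions provide bounded factors.

Lemma III.5 now applies. It gives $\|S_r'\|\gtrsim1$, hence $\|H_r'\|\gtrsim1$. Since $0\le H_r'\otimes c_r'\le\mathcal Y_H'$, the $u_r'$ are bounded.

Each block row of $G$ contains a block of norm $\gtrsim1$. By (6), each $x_r$ lies within $O(\sigma)$ of some $x_s'$. For small $\kappa$ we can therefore reorder so that $x_r'=x_r+O(\sigma)$ and $\|x_r'-x_r\|\le\gamma_1/4$. We repeat the rescaling and the choice of $G$ in this order. The $x_r'$ are $\gamma_1/2$-separated, so $\Lambda':=\Lambda(\theta')\lesssim1/\gamma_1$.

Among the $x_s'$, the point $x_r'$ is the nearest to $x_r$. Hence $\|x_s'-x_r'\|\le2\|x_s'-x_r\|$, and (6) gives $\|G_{rs}\|\|u_s'-u_r'\|\lesssim\Lambda'\sigma$. Using both parts of (5),
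$$\mathcal Z'=\sum_{r,s}t_sA_rG_{rs}B_s'^{\mathsf T}\otimes u_s'+O(\sigma)=\sum_rt_rS_r\otimes u_r'+O((1+\Lambda')\sigma). \tag{7}$$
Degrade (7) spatially and compare it with $\mathcal Y_H=\sum_rt_rH_r\otimes u_r$. The $H_r$ are independent because $R\le I_HJ_H$, so $u_r'=u_r+O((1+\Lambda')\sigma)$. Inserting this into (7) proves the first bound. The estimates on $x_r'$ and $u_r'$ give the limit. □

### C. Proofs of the theorems

*Proof of Theorem III.1.* Multiplying $c_1$ by $1+\kappa\sigma$ shows that $\omega\gtrsim\sigma$. This is the lower bound for $m\ge R$. For $m<R$, apply Lemma III.3 to a set attaining $\gamma_m$, with $\varepsilon=\kappa\min(1,\sigma/\gamma_m)$.

For the upper bound, let $\theta'$ be admissible with $\|\mathcal Y'-\mathcal Y\|\le\sigma$. The tensor $\mathcal Z'$ is non-negative and its spatial degradation is bounded, so $\omega\lesssim1$. We may thus assume $\gamma:=\gamma_m>0$ and $\sigma\le\kappa\gamma$. Note that $\gamma\le\sqrt2$. If $m=1$, Lemma III.6 completes the proof.

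Let $m\ge2$. By Lemma III.4, $\sum_rS_r'\otimes d_r=\mathcal Y_M+O(\sigma)$. Lemma III.5 therefore applies with $x_r$ in place of $x_r'$. Fix $s$, and let
$$\Gamma_s=\{r:\ \|x_r-x_s\|<\gamma/2\}.$$
This set contains $s$, and by (3) it has at most $m$ elements. For $r\notin\Gamma_s$, (6) gives $G_{rs}=O(\sigma/\gamma)$.

Write $F=G-I_{RL}$. Lemma III.4 and (5) give $P_1AF=O(\sigma)$. Block column $s$ of this relation implies
$$\sum_{r\in\Gamma_s}P_1A_rF_{rs}=O(\sigma/\gamma).$$
The generic matrix $[P_1A_r]_{r\in\Gamma_s}$ has at most $mL\le I_H$ columns, so it is injective. There are finitely many such matrices. Hence $F=O(\sigma/\gamma)$, uniformly in $D$.

By (5), both $A'-A$ and $B'-B$ are $O(\sigma/\gamma)$. Since $C'=C+O(\sigma)$, so is $\mathcal Z'-\mathcal Z$. □

*Proof of Theorem III.2.* The upper bound follows from Lemma III.6. As above, $\omega\gtrsim\sigma$. Applying Lemma III.3 to a pair attaining $\Lambda$, with $\varepsilon=\kappa\sigma/\|x_r-x_s\|$, gives $\omega\gtrsim\Lambda\sigma$ for small $\sigma$. □

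**Remark III.7.** In Theorem III.1, blind unmixing has the same noiseless threshold as fusion. Indeed, an LL1 decomposition is unique when $A$ and $B$ have full column rank and $C$ has no proportional columns [10, Theorem 4.1]. Thus $\mathcal Z$ determines the maps and $C$ up to order and scale, and the MSI then determines $D$.

**Remark III.8.** Theorem III.2 shows how variability can make nearly collinear endmembers harmful. Let $R=2$ and $c_2=c_1+\vartheta v$, with $P_3c_1$ and $P_3v$ independent. Without variability, $\|x_1-x_2\|$ has order $\vartheta$ and $\|u_1-u_2\|=O(\vartheta)$. Hence $\Lambda$ stays bounded as $\vartheta\to0$. Now brighten the second material by any fixed factor $1+\eta>1$ in the MSI. This keeps $x_2$ and divides $u_2$ by $1+\eta$, so $\Lambda$ grows like $1/\vartheta$.

## IV. Consequences for algorithms and variability models

### A. Algorithms that decompose the MSI first

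Call an estimator *$k$-band two-stage* if it returns $\sum_{r=1}^R\widehat S_r\otimes\widehat c_r$, where the $\widehat S_r$ depend only on the first $k\ge2$ bands of the MSI. The $\widehat c_r$ may use all the data. The proof in [1] follows this pattern with $k=K_M$. The pencil initialization BTDRec, as described there, has $k=2$. Let $D^{[k]}$ denote the first $k$ rows of $D$.

**Proposition IV.1.** *Under the assumptions of Theorem III.1, suppose that the column sums of $D^{[k]}$ lie in $[1/\beta,\beta]$. There is an admissible $\theta'$, with the same spectra as $\theta$, such that every $k$-band two-stage estimator has error*
$$\gtrsim\min\big(1,\sigma/\gamma_1(D^{[k]})\big)$$
*at $\theta$ or $\theta'$, for some noise of norm at most $\sigma$.*

*Proof.* Compute $t_r$, $x_r$ and $\gamma_1$ from $D^{[k]}$, and let materials $1,2$ attain $\gamma_1$. Put $E=A_2B_1^{\mathsf T}$ and
$$S_1'=S_1+\varepsilon E/t_1,\qquad S_2'=S_2-\varepsilon E/t_2,\qquad \varepsilon=\kappa\min(1,\sigma/\gamma_1).$$
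The first $k$ bands change by $\varepsilon E\otimes(x_1-x_2)$, which the noise can cancel. The estimator then uses the same space $V=\operatorname{span}(\widehat S_r)$ for both scenes.

Suppose that both errors are at most $\delta$. Since $C$ has rank $R$, all $S_r$ and $S_r'$ lie within $O(\delta)$ of $V$. Hence $E$ lies within $O(\delta/\varepsilon)$ of $V$. But $S_1,\dots,S_R,E$ are independent, so one of them is at distance $\gtrsim1$ from any space of dimension at most $R$. Thus $\delta\gtrsim\varepsilon$. □

### B. Random variability

**Corollary IV.2.** *Under the assumptions of Theorem III.1, let $m<R$ and let $D\in\mathscr D$ be random. Suppose that $(x_1,\dots,x_R)$ has a bounded density on the product of simplices. Suppose also that this density is bounded away from zero near an interior point where $m+1$ chromaticities coincide. For every sufficiently small fixed $\tau>0$,*
$$\Pr\{\omega(\theta,\sigma)>\tau\}\asymp\sigma^{m(K_M-1)}\qquad(\sigma\to0).$$
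*The error forced by Proposition IV.1 exceeds $\tau$ with probability $\gtrsim\sigma^{k-1}$. Here the constants also depend on $\tau$ and on the density.*

*Proof.* By Theorem III.1, the first event lies between two events of the form $\gamma_m\le\delta$ with $\delta\asymp\sigma$. Such an event places $m$ points within distance of order $\delta$ of one further point, in dimension $K_M-1$. There are finitely many choices of these points, so its probability has order $\delta^{m(K_M-1)}$.

Near the interior point, the column sums of $D^{[k]}$ are bounded below. Moreover, renormalizing the first $k$ coordinates is a submersion into a $(k-1)$-dimensional simplex. Hence $\gamma_1(D^{[k]})\le\delta$ there with probability $\gtrsim\delta^{k-1}$. □

### C. Bounded multiplicative variability

Suppose now that each entry of $C$ is multiplied by a factor in $[e^{-\eta},e^{\eta}]$ before $P_3$ is applied, as in [1, (9)]. Put $D^0=P_3C$.

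**Corollary IV.3.** *Under the assumptions of Theorem III.1, let the rows of $P_3$ be nonzero with disjoint supports. The SRI is recoverable for every such variability if and only if $\eta<\eta^*$, where*
$$\eta^*=\min_{|\Gamma|=m+1}\ \min_{a\in\mathbb R^{K_M},\,b\in\mathbb R^\Gamma}\ \max_{k,\ r\in\Gamma}\big|\log D^0_{kr}-a_k-b_r\big|,$$
*and $\eta^*=\infty$ if $m\ge R$.*

*Proof.* By disjointness, the attainable matrices $D$ are exactly those with $|\log D_{kr}-\log D^0_{kr}|\le\eta$. The columns in $\Gamma$ are proportional exactly when $\log D_{kr}=a_k+b_r$ on $\Gamma$ for some $a,b$. Apply Theorem III.1. □

For $m=1$, this gives
$$e^{4\eta^*}=\min_{r\ne s}\frac{\max_k D^0_{kr}/D^0_{ks}}{\min_k D^0_{kr}/D^0_{ks}}.$$
Factors between $0.9$ and $1.1$, the range simulated in [1], can then destroy recovery whenever the band ratios of two materials vary by less than a factor $(11/9)^2\approx1.49$.

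## V. Recoverability beyond full column rank

Condition (1) forces $RL<I+J$, however many bands the MSI has. The threshold $m$ remains exact in a range that grows with $K_M$.

**Theorem V.1.** *Let $L<J_H\le I_H\le J$, $R\le(I_H-L)(J_H-L)$ and $\operatorname{rank}C=R$. Fix $D\in\mathscr D$ such that any $k$ or fewer pairwise non-proportional columns are linearly independent. Assume*
$$\left\lceil\frac{RL}{I-1}\right\rceil+\left\lceil\frac{RL}{J}\right\rceil\le k. \tag{8}$$
*For generic maps, with a null set that may depend on $D$, the SRI is recoverable if and only if $\gamma_m(D)>0$.*

The proof compares tangent spaces, as in [17]. Deleting a row to pass from local to global uniqueness is an idea from matrix completion [18].

*Proof.* Necessity follows from Lemma III.3. Suppose that $\gamma_m>0$ and $\mathcal Y'=\mathcal Y$. By Lemma III.4, we may take $C'=C$, $D'=D$ and $P_1A'=P_1A$. Absorb $t_r$ into $B_r$ and $B_r'$.

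Let $a_j,b_j$ be the columns of $A,B$, and let $\xi_j$ be the chromaticity of the material owning column $j$. Both $(A,B)$ and $(A',B')$ are mapped to $\mathcal Y_M$ by
$$\Phi(A,B)=\sum_{j=1}^{RL}a_j\otimes b_j\otimes\xi_j.$$
Group the indices $j$ into classes $\Omega$ of equal $\xi_j$. Each class satisfies $|\Omega|\le mL\le I_H\le\min(I-1,J)$. The kernel of the differential $d\Phi$ contains the *trivial* pairs $(AX,-BX^{\mathsf T})$, where $X$ is block diagonal with respect to the classes.

*Step 1: with the last row of $A$ deleted, the kernel generically contains only trivial pairs.* Number each class consecutively. Consider the special point $a_j=e_{j\bmod(I-1)}$, $b_j=e_{j\bmod J}$, with coordinate vectors indexed by residues. Let
$$U_i=\operatorname{span}\{\xi_j:a_j=e_i\},\qquad V_l=\operatorname{span}\{\xi_j:b_j=e_l\}.$$
Neither generating list contains two indices of the same class. By (8), the two lists have at most $k$ members together, so their distinct members are independent.

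The partial differential in $B$ is therefore injective. Its image consists of the tensors whose $(i,l)$ fibers lie in $U_i$. The same holds for $A$, with $V_l$ in place of $U_i$. Consequently
$$\dim\ker d\Phi=\sum_{i,l}\dim(U_i\cap V_l)=\sum_\Omega|\Omega|^2,$$
because class $\Omega$ occurs in both lists for exactly $|\Omega|^2$ pairs $(i,l)$. At a generic point the kernel is no larger, and the trivial pairs already have this dimension.

The same special point proves two further generic facts:

(i) the vectors $b_j\otimes\xi_j$ are independent;

(ii) for each class $\Omega$, those with $j\notin\Omega$ remain independent after reducing the $\xi_j$ modulo the chromaticity of $\Omega$.

For (ii), note that each list defining $V_l$ has at most $k-1$ members.

*Step 2: global uniqueness.* For generic $(A,B)$, the point $\Phi(A,B)$ is smooth on the Zariski closure of the image of $\Phi$. Its tangent space is $\operatorname{im}d\Phi_{(A,B)}$, and it contains the image of the differential at every other preimage. For each $j$, we can thus write
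$$e_I\otimes b_j'\otimes\xi_j=d\Phi_{(A,B)}(\dot A,\dot B).$$
Deleting the last row annihilates the left side. By Step 1, we can subtract a trivial pair to obtain $\dot B=0$. The last row then reads $b_j'\otimes\xi_j=\sum_i\nu_i\,b_i\otimes\xi_i$ for some scalars $\nu_i$. By (ii), $\nu_i=0$ outside the class of $j$.

Hence $B_\Omega'=B_\Omega F_\Omega$ for square matrices $F_\Omega$, where the subscript selects the columns of a class. Equality of the MSIs and (i) give $A_\Omega'F_\Omega^{\mathsf T}=A_\Omega$. Applying $P_1$ yields $P_1A_\Omega F_\Omega^{\mathsf T}=P_1A_\Omega$. Since $|\Omega|\le I_H$, the matrix $P_1A_\Omega$ is injective, so $F_\Omega$ is the identity. Therefore $(A',B')=(A,B)$. □

**Remark V.2.** With $\operatorname{rank}C=R$, recovery is impossible for every $D$ once $RL>K_M\min(I,J)$. If $RL>K_MJ$, take a dependency $\nu\ne0$ among the $b_j\otimes\xi_j$ and a nonzero $z\in\ker P_1$. Replacing $A$ by $A+\varepsilon z\nu^{\mathsf T}$ changes the SRI and neither observation. The case $RL>K_MI$ is symmetric. For $I=J$ and $k=K_M$ even, (8) holds up to $RL=K_M(I-1)/2$, about half of this limit.

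## VI. Thresholds for standard formats

Table I lists the formats and ranks used in the experiments of [1]. All satisfy (4). The values refer to generic scenes of these sizes, and the last column is the exponent in Corollary IV.2.

**TABLE I. Number of mutually metameric materials that can be resolved**

| Format | MSI | HSI pixels | $(R,L)$ | $m$ | $m(K_M-1)$ |
|---|---|---|---|---|---|
| Lake Tahoe | $100\times80\times10$ | $25\times20$ | $(3,20)$ | 1 | 9 |
| Ivanpah Playa | $80\times128\times10$ | $20\times32$ | $(4,18)$ | 1 | 9 |
| Indian Pines | $144\times144\times6$ | $36\times36$ | $(6,13)$ | 2 | 10 |
| Synthetic | $90\times90\times10$ | $30\times30$ | $(3,3)$ | $\ge R$ | no failure |

At the ranks chosen for the two scenes with real variability, a single metameric pair defeats every method based on this model. For maps of rank $L\le8$, both formats have $m\ge R$. Recovery is then stable under every variability in $\mathscr D$.

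## VII. Conclusion

Under (4), with generic positive abundances and independent endmembers, the exceptional variabilities of the coupled LL1 model are exactly those that make $m+1$ materials metameric. The distance to this set determines the best possible error up to scene-dependent constants. When $m\ge2$, attaining this error requires the HSI to take part in estimating the abundances.

Our upper bounds concern global least-squares solutions; we do not prove that the alternating algorithms of [1] reach them. For $RL>\min(I,J)$, the lower bound of Lemma III.3 still holds, but we prove the converse only without noise and under the conditions of Theorem V.1.
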